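\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rank}}

\title{Beating $k/2$ for Matroid $k$-Parity Requires $\Omega(n^3)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singer and Thiery (2026) gave a $\frac k2+o(k)$-approximation for monotone submodular maximization under a Matroid $k$-Parity constraint. Their algorithm makes $n^{O(k)}$ oracle queries on $n$ edges. We study how far such a guarantee can be improved with a given number of queries. Our main result is that, for all fixed $k\ge2$ and $c\ge1$, every randomized algorithm for Matroid $k$-Parity with a fixed ratio below $\frac{k+c-1}{c}$ makes $\Omega(n^{c+1})$ queries, even with unit weights and a rank oracle. Thus beating \textsc{Greedy}'s ratio $k$ requires $\Omega(n^2)$ queries, and beating $\frac{k+1}2$ requires $\Omega(n^3)$. For large $k$, the best previous lower bound was the ratio $(\frac14-o(1))k$ of Hajiaghayi and Mittal (2026), which holds for any polynomial number of queries.

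Our second result is a randomized $(1+\varepsilon)\frac{k+1}{2}$-approximation for unit weights that makes $O(k^2n^2/\varepsilon^2)$ independence queries. For unit weights and every fixed $k$, the approximation threshold with $O(n^\gamma)$ queries is therefore exactly $k$ for $1\le\gamma<2$ and exactly $\frac{k+1}2$ for $2\le\gamma<3$. For monotone submodular objectives we show that both thresholds are larger by at least $\frac12$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

In Matroid $k$-Parity, the ground set of a matroid is divided into $n$ edges of at most $k$ vertices each, and we seek a valuable collection of edges whose union is independent. The problem contains both $k$-Set Packing and $k$-Matroid Intersection. \textsc{Greedy} has ratio $k$ for linear objectives and needs only $n$ independence queries. For monotone submodular objectives its ratio is $k+1$ \cite{FNW78}, and ratio $k+1+\varepsilon$ is possible with a nearly linear number of queries \cite{BV14}.

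Local search does better. Lee, Sviridenko, and Vondr\'ak \cite{LSV13} obtained ratio $\frac k2+\varepsilon$ for unit weights. Following \cite{ST25,FW26}, Singer and Thiery \cite{ST26} reached $\frac k2+o(k)$ for all monotone submodular objectives. Their algorithm, \textsc{Ordered $\alpha$-Local Search}, enumerates swaps that insert up to $k$ edges, and so makes $n^{O(k)}$ queries. Hajiaghayi and Mittal \cite{HM26} then obtained ratio $(\frac14+\varepsilon)k$ for linear objectives and large $k$, in polynomial time with a degree that depends on $\varepsilon$. For $k$-Matroid Intersection and $k$-Matchoid they reach $\frac k4+o(k)$ in time that is \emph{linear} in the input length for each fixed $k$.

The same paper shows that, for large $k$, polynomially many queries cannot give ratio $\frac{k}{4+\varepsilon}$. This leaves open the possibility that one fast algorithm gets ratio about $\frac k4$ for Matroid $k$-Parity, as it does for $k$-Matroid Intersection. We rule this out. In particular, no algorithm can improve the leading constant of \cite{ST26} with $o(n^3)$ queries.

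\begin{theorem}\label{thm:main}
Fix integers $k\ge2$ and $c\ge1$, and a ratio $\rho<\frac{k+c-1}{c}$. Every randomized $\rho$-approximation algorithm for Matroid $k$-Parity with unit weights makes $\Omega(n^{c+1})$ queries, even if it has a rank oracle.
\end{theorem}

For $c=1,2,3$ the bounds are $k$, $\frac{k+1}2$ and $\frac{k+2}3$. At these query budgets they exceed the bound $\frac k4$ of \cite{HM26} by factors of at least $4$, $2$ and $\frac43$, and they hold for every $k$. The case $k=2$ is known. It follows from the constructions of Lov\'asz \cite{Lov81} and of Jensen and Korte \cite{JK82}; see \cite[Theorem 1.9]{HM26}.

A theme of \cite{ST26} is that submodular objectives lose only an additive term against unit weights. For these objectives our bound rises by an additive term as well.

\begin{theorem}\label{thm:submod}
Fix integers $k\ge2$ and $c\ge1$, and a ratio $\rho<\big(1-e^{-c/(k+c-1)}\big)^{-1}$; this includes $\rho=\frac{k+c-1}{c}+\frac12$. Every randomized $\rho$-approximation algorithm for monotone submodular maximization under a Matroid $k$-Parity constraint makes $\Omega(n^{c+1})$ rank and value queries in total.
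\end{theorem}

\textsc{Greedy} shows that the ratio in Theorem~\ref{thm:main} is best possible for $c=1$. Our last result shows that it is also best possible for $c=2$, and that the query bound is best possible for $c=1$ and $\rho>\frac{k+1}2$.

\begin{theorem}\label{thm:alg}
For $k\ge2$ and $\varepsilon\in(0,1)$, there is a randomized polynomial-time algorithm for weighted Matroid $k$-Parity that makes $O(k^2n^2/\varepsilon^2)$ independence queries on sets of vertices. Its ratio is $(1+\varepsilon)\frac{k+1}{2}$ if all weights are powers of two, and in particular for unit weights. For arbitrary nonnegative weights its ratio is $(1+\varepsilon)(k+1)\ln2$.
\end{theorem}

The new part of Theorem~\ref{thm:alg} is the number of queries. The two ratios are the known guarantees of local search that inserts two edges per swap \cite{HS89,ST25,FW26}. A direct implementation of that search can spend order $rn^2$ queries on each of $r$ swaps, where the solution size $r$ may be of order $n$.

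Table~\ref{tab} collects the consequences. The lower bounds concern Matroid $k$-Parity in general matroids. By the linear-time algorithm of \cite{HM26}, Theorem~\ref{thm:main} fails for $k$-Matroid Intersection when $c\le3$ and $k$ is large, so it separates the two problems. We do not show that ratio $\frac k2+o(k)$ is attainable with $O(n^2)$ queries for general weights or for submodular objectives.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
 & unit weights & linear & monotone submodular\\\hline
$1<\gamma<2$ & $k$ & $k$ & in $[k+\frac12,\ k+1]$\\
$2\le\gamma<3$ & $\frac{k+1}2$ & in $[\frac{k+1}2,\ (k+1)\ln2]$ & $\ge\frac k2+1$\\
$3\le\gamma<4$ & $\ge\frac{k+2}3$ & $\ge\frac{k+2}3$ & $\ge\frac{k+2}3+\frac12$
\end{tabular}
\caption{The infimum of the ratios achievable for Matroid $k$-Parity with $O(n^\gamma)$ queries, for any fixed $k\ge2$. The upper bounds in the first row come from \textsc{Greedy} and \cite{BV14}.}
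\label{tab}
\end{table}

\subsection{Overview of our Approach}

Our hard instance hides a set $O$ of $k+c-1$ edges. A set of edges is feasible exactly when it has at most $c$ edges or is contained in $O$. For $k=2$ we have $|O|=c+1$, and one recovers the idea of \cite{Lov81,JK82}: start from a symmetric instance and raise the rank of a single set by one.

For larger $k$, the rank of $O$ has to rise by $k-1$. Submodularity then forces changes on many other sets, and these changes could give $O$ away. We show that they can be confined to sets that have bounded size and contain at least $c+1$ edges of $O$. A fixed query meets such a set with probability $O(n^{-(c+1)})$.

The algorithm avoids enumerating pairs. It removes a random edge of its solution, inserts a random replacement of a particular kind, and extends greedily. Each such trial costs $O(n)$ queries, and we show that $O(k^2n/\varepsilon^2)$ trials suffice in total.

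\subsection{Techniques}

Both parts of the paper work with the \emph{deficiency} of a set of edges, which is its number of vertices minus its rank. Deficiency is supermodular, and one edge changes it by at most $k$.

\paragraph{Hiding the optimum:}
In the symmetric instance, a set of $s\ge c$ edges has deficiency $s-c$ as long as it does not span the matroid. Now consider a set with $x$ edges in $O$ and $y$ edges outside. We keep the symmetric value while $x\le c$. Beyond that point, every further edge of $O$ costs one unit for each of the $y$ outside edges. Thus $O$ itself has no deficiency, and an outside edge costs $x-c+1$ units. This cost reaches its limit $k$ when $x=k+c-1$. Truncating at the rank of $O$ makes large queries uninformative.

\paragraph{Dealing with submodularity:}
We take several copies of the instance and hide the same optimum in the objective. The objective is a variant of the hard functions of Nemhauser and Wolsey \cite{NW78}. Feldman, Harshaw, and Karbasi \cite{FHK20} similarly pass from a lower bound of $k$ to one of $(1-e^{-1/k})^{-1}$ for $k$-extendible systems, a larger class in which even polynomially many queries cannot beat $k$.

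\paragraph{Finding swaps quickly:}
A poor solution $A$ has many edges $a$ that can each be traded for a private pair of optimal edges. We cannot afford to search for these pairs. Suppose instead that $e$ is any edge that can replace $a$, and that $A+e$ has deficiency exactly one. Then either $e$ can be combined with a member of the pair, or $e$ spends an extra unit of deficiency on that pair. The second case occurs for at most $k-1$ choices of $a$. This bounds the total number of unsuccessful choices $(a,e)$ among these edges $a$ by $(k-1)n$.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:construction} builds the hard matroids, and Section~\ref{sec:lower} proves Theorems~\ref{thm:main} and~\ref{thm:submod}. It also shows that every implementation of the algorithm of \cite{ST26} has a query exponent that grows with $k$. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Appendix~\ref{sec:seth} transfers Theorem~\ref{thm:main} to matroids given by small circuits, assuming the randomized Strong Exponential Time Hypothesis.

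\section{Preliminaries}\label{sec:prelim}

We write $S+e$ and $S-e$ for adding and removing one element. For a set function $f$ we write $f(X\mid S)\triangleq f(S\cup X)-f(S)$. For a sequence of sets $A_0,A_1,\dots$, the sets $A_{\le i}$ and $A_{<i}$ are the corresponding unions. Throughout, $k\ge2$.

\paragraph{Matroid $k$-Parity:}
An instance is a matroid $\cM$ on a vertex set $V$, with a partition $E$ of $V$ into $n$ \emph{edges} of size at most $k$. For $S\subseteq E$, let $v(S)$ be the union of its edges. The set $S$ is \emph{feasible} if $v(S)$ is independent. It is \emph{maximal} if it is feasible and no proper superset is feasible.

\paragraph{Oracles and algorithms:}
Given any $U\subseteq V$, an \emph{independence query} reports whether $U$ is independent, and a \emph{rank query} returns $\rk(U)$. Our lower bounds allow rank queries. They therefore also hold in the weaker model of \cite{ST26}, which only tests sets of edges for feasibility. Our algorithm makes independence queries, some of them on sets that are not unions of edges. A submodular objective is accessed by value queries.

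Algorithms may be randomized, and in the oracle lower bounds their computation is unrestricted. They always return a feasible set, which one extra query can ensure. A $\rho$-approximation has expected value at least $1/\rho$ times the optimum. The lower bounds apply to the expected number of queries on the worst instance with $n$ edges. Their hidden constants depend only on $k$, $c$ and $\rho$.

\paragraph{Deficiency:}
For $S\subseteq E$, let $\delta(S)\triangleq|v(S)|-\rk(v(S))$. This is a nonnegative integer, and the rank axioms give three properties.
\begin{itemize}
\item[(D1)] $S$ is feasible if and only if $\delta(S)=0$.
\item[(D2)] $0\le\delta(e\mid S)\le k$ for every edge $e$.
\item[(D3)] $\delta(X\mid S)\le\delta(X\mid S')$ whenever $S\subseteq S'$ and $X\cap S'=\emptyset$.
\end{itemize}

\section{Main Construction}\label{sec:construction}

Fix $k\ge2$ and $c\ge1$, and let
\[
R\triangleq k+c-1,\qquad T\triangleq kR .
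\]
Let $E$ consist of at least $R$ disjoint edges with exactly $k$ vertices each, and let $O\subseteq E$ have size $R$. We first prescribe the rank of every set of edges. We then extend these ranks to a matroid on the vertices.

\subsection{Defining the Rank of a Set of Edges}

\begin{definition}\label{def:p}
For integers $0\le x\le R$ and $y\ge0$, let
\[
\ell(x,y)\triangleq
\begin{cases}
\max\{x+y-c,\,0\}&\text{if }x\le c,\\
(x-c+1)\,y&\text{if }x\ge c.
\end{cases}
\]
Both cases give $y$ when $x=c$. For $S\subseteq E$ with $x=|S\cap O|$ and $y=|S\setminus O|$, let
\[
h(S)\triangleq k|S|-\ell(x,y),\qquad p_O(S)\triangleq\min\{T,h(S)\}.
\]
The symmetric counterpart of $p_O$ is $p_0(S)\triangleq\min\{T,\ k|S|,\ (k-1)|S|+c\}$.
\end{definition}

By definition,
\begin{equation}\label{eq:agree}
p_O(S)=p_0(S)\qquad\text{if }x\le c .
\end{equation}
Since $k-(x-c+1)=R-x$, we also have
\begin{equation}\label{eq:factor}
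h(S)=kx+(R-x)y=T-(R-x)(k-y)\qquad\text{if }x\ge c .
\end{equation}

\begin{lemma}\label{lem:poly}
Each $p\in\{p_0,p_O\}$ is integer-valued, monotone and submodular. Moreover, $p(\emptyset)=0$, $p(\{e\})=k$ for all $e\in E$, and $p(S)\ge\min\{T,|S|\}$ for all $S\subseteq E$.
\end{lemma}

\begin{proof}
Integrality and the values on sets of size at most one are immediate, as $c\ge1$. The function $p_0$ is a nondecreasing concave function of $|S|$, and it satisfies the last inequality because $k\ge2$. It remains to consider $p_O$.

The increments of $\ell$ are
\begin{align*}
\ell(x+1,y)-\ell(x,y)&=\begin{cases}\mathbf 1[x+y\ge c]&\text{if }x<c,\\ y&\text{if }c\le x<R,\end{cases}\\
\ell(x,y+1)-\ell(x,y)&=\begin{cases}\mathbf 1[x+y\ge c]&\text{if }x<c,\\ x-c+1&\text{if }c\le x\le R.\end{cases}
\end{align*}
Both are nondecreasing in $x$ and in $y$. The only step to check is from $x=c-1$ to $x=c$. There the first increment goes from $\mathbf 1[y\ge1]$ to $y$, and the second from $\mathbf 1[y\ge1]$ to $1$. Hence $h$ is submodular.

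The second increment is at most $R-c+1=k$. The first exceeds $k$ only when $x\ge c$ and $y>k$. So if $h(S+e)<h(S)$, then $x\ge c$ and $y>k$, and \eqref{eq:factor} shows that both values are at least $T$. Hence $p_O$ is monotone, and for $e\notin S$,
\[
p_O(e\mid S)=\min\big\{T-p_O(S),\ \max\{h(e\mid S),0\}\big\}.
\]
Indeed, both sides vanish if $h(S)\ge T$, and otherwise $h(e\mid S)\ge0$. Both terms of the minimum are nonincreasing in $S$, so $p_O$ is submodular.

Finally, $p_O(S)\ge\min\{T,|S|\}$ follows from \eqref{eq:agree} if $x\le c$. If $c\le x<R$, then \eqref{eq:factor} gives $h(S)\ge x+y$. If $x=R$, it gives $h(S)=T$.
\end{proof}

\subsection{Building the Matroids}

We use Helgason's construction of a matroid from a polymatroid \cite{Hel74}, and include the short proof. For $U\subseteq V$, let $E(U)$ be the set of edges that meet $U$.

\begin{lemma}\label{lem:matroid}
For $p\in\{p_0,p_O\}$, the function
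\begin{equation}\label{eq:rank}
r(U)\triangleq\min_{S\subseteq E}\big(p(S)+|U\setminus v(S)|\big)
\end{equation}
is the rank function of a matroid on $V$. The minimum is attained at some $S\subseteq E(U)$, and $r(v(F))=p(F)$ for all $F\subseteq E$.
\end{lemma}

\begin{proof}
The function $r$ is integer-valued, nonnegative and monotone, and $S=\emptyset$ gives $r(U)\le|U|$. Checking one vertex at a time shows that
\[
|U\setminus v(S)|+|U'\setminus v(S')|\ \ge\ |(U\cup U')\setminus v(S\cup S')|+|(U\cap U')\setminus v(S\cap S')|.
\]
Take minimizers $S$ and $S'$ for $U$ and $U'$, and add the submodular inequality for $p$. This shows that $r$ is submodular, so it is a matroid rank function.

Since $p$ is monotone, replacing $S$ by $S\cap E(U)$ does not increase the expression in \eqref{eq:rank}. For $U=v(F)$ and $S\subseteq F$, that expression is $p(S)+k|F\setminus S|$. It is at least $p(F)$ by submodularity, with equality at $S=F$.
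\end{proof}

Let $\cM_0$ and $\cM_O$ be the matroids obtained from $p_0$ and $p_O$, with rank functions $r_0$ and $r_O$.

\begin{lemma}\label{lem:feasible}
A set $S\subseteq E$ is feasible in $\cM_0$ if and only if $|S|\le c$. It is feasible in $\cM_O$ if and only if $|S|\le c$ or $S\subseteq O$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:matroid}, $S$ is feasible exactly when $p(S)=k|S|$. For $p_0$ this means $|S|\le c$. For $p_O$ it means that $|S|\le R$ and $\ell(x,y)=0$. The latter holds exactly when $x+y\le c$ or $y=0$, and either condition implies $|S|\le R$.
\end{proof}

\section{Query Lower Bounds}\label{sec:lower}

\subsection{Contribution of a Single Query}

\begin{lemma}\label{lem:query}
Fix $U\subseteq V$, and let $O$ be a uniformly random $R$-subset of $E$. Then
\[
\Pr\big[r_O(U)\ne r_0(U)\big]\le\left(\frac{kR^2}{|E|}\right)^{c+1}.
\]
\end{lemma}

\begin{proof}
Let $F=E(U)$. Suppose first that $|F|\ge T$. For both choices of $p$ and all $S\subseteq F$, Lemma~\ref{lem:poly} gives
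\[
p(S)+|U\setminus v(S)|\ge\min\{T,|S|\}+|F\setminus S|\ge T .
\]
Taking $S=F$ gives a value of at most $T$. Hence $r_O(U)=r_0(U)=T$ for every $O$.

Now suppose that $|F|<T$. If $|F\cap O|\le c$, then $p_O$ and $p_0$ agree on all subsets of $F$ by \eqref{eq:agree}, so the two ranks agree. The set $F$ has at most $T^{c+1}$ subsets of size $c+1$. Each lies in $O$ with probability at most $(R/|E|)^{c+1}$, and a union bound finishes the proof.
\end{proof}

\subsection{Unit Weights}

We prove a quantitative statement in which the optimum may be large.

\begin{theorem}\label{thm:quant}
Let $m\ge1$ and $n=mn_0$ with $n_0\ge R$. Suppose that an algorithm makes at most $q$ rank queries in expectation on every unit-weight instance with $n$ edges. Then there is such an instance with optimum $mR$ on which its output $A$ satisfies
\[
\E|A|\le m\left(c+qR\Big(\frac{kR^2}{n_0}\Big)^{c+1}\right).
\]
\end{theorem}

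\begin{proof}
Take disjoint edge sets $E_1,\dots,E_m$ of size $n_0$, and independent uniformly random $R$-subsets $O_j\subseteq E_j$. The instance is the direct sum of the matroids $\cM_{O_j}$. Its optimum is $mR$ by Lemma~\ref{lem:feasible}.

Fix $j$. The \emph{reference run} is the run, with the same random bits, on the instance in which $\cM_{O_j}$ is replaced by $\cM_0$. This run does not depend on $O_j$. It makes at most $q$ queries in expectation and returns at most $c$ edges of $E_j$.

The rank in a direct sum is the sum of the ranks. So the actual run equals the reference run unless some reference query $U$ has $r_{O_j}(U\cap v(E_j))\ne r_0(U\cap v(E_j))$. Condition on the reference run, apply Lemma~\ref{lem:query} to each of its queries, and take expectations. The two runs differ with probability at most $q(kR^2/n_0)^{c+1}$. Since $|A\cap E_j|\le R$ always holds,
\[
\E|A\cap E_j|\le c+qR\,(kR^2/n_0)^{c+1}.
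\]
Sum over $j$, and fix a choice of $O_1,\dots,O_m$ for which $\E|A|$ is at most its average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A $\rho$-approximation has $\E|A|\ge mR/\rho$. Theorem~\ref{thm:quant} therefore gives
\begin{equation}\label{eq:final}
q\ge\Big(\frac1\rho-\frac cR\Big)\Big(\frac{n}{mkR^2}\Big)^{c+1}.
\end{equation}
The first factor is positive because $\rho<R/c$. Take $m=1$.
\end{proof}

The hardness is not limited to instances with a constant optimum. For example, if the optimum is of order $n^{\beta}$ with $\beta<1$, then \eqref{eq:final} is of order $n^{(1-\beta)(c+1)}$.

\subsection{The Cost of Ordered $\alpha$-Local Search}

With unit weights, the algorithm of \cite{ST26} stops at a feasible set $A$ that we call \emph{$\alpha$-stable}. This means that there are no $S\subseteq E\setminus A$ and $N\subseteq A$ such that $(A\setminus N)\cup S$ is feasible, $|S|\le k$, $|N|\le k|S|$ and $|S|>\alpha|N|$. Reaching such a set is expensive, however the swaps are found.

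\begin{corollary}
Fix $k$ and $1\le\alpha<k-1$. Every algorithm that always returns an $\alpha$-stable set for unit-weight Matroid $k$-Parity makes $\Omega(n^{\lceil(k-1)/\alpha\rceil})$ rank queries.
\end{corollary}

\begin{proof}
Let $c=\lceil(k-1)/\alpha\rceil-1$, so that $c\ge1$ and $\alpha c<k-1$. In $\cM_O$, a set $A$ with $|A|\le c$ is not $\alpha$-stable: take $N=A$, and let $S$ consist of $k-1$ edges of $O\setminus A$. So the algorithm returns at least $c+1$ edges on every $\cM_O$. These are the instances in the proof of Theorem~\ref{thm:quant} for $m=1$, and hence $qR(kR^2/n)^{c+1}\ge1$.
\end{proof}

For the choice $\alpha=\sqrt{k/\log k}$ made in \cite{ST26}, the exponent is about $\sqrt{k\log k}$.

\subsection{Submodular Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:submod}]
For an integer $m\ge2$, let $K\triangleq mR$ and $\lambda\triangleq1-\frac1{K-c}\in(0,1)$. As $m\to\infty$ we have $\lambda^{cm}\to e^{-c/R}$. We can therefore fix constants $m$ and $\eta\in(0,1)$ such that
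\begin{equation}\label{eq:gap}
\frac{1-\eta}{\rho}>1-\lambda^{cm}.
\end{equation}
Fix also an integer $L$ with $\lambda^L\le\eta$. We may assume that $n=mn_0$, by padding with edges that consist of loops and that the objective ignores. Use the random direct sum from the proof of Theorem~\ref{thm:quant}, and let $O=\bigcup_jO_j$, so that $|O|=K$.

Define $\varphi(x)\triangleq\lambda^x$ for $0\le x\le c$, and $\varphi(x)\triangleq\lambda^c\frac{K-x}{K-c}$ for $c\le x\le K$. Then
\[
\varphi(x)-\varphi(x+1)=(1-\lambda)\lambda^{\min\{x,c\}}\qquad(0\le x<K).
\]
These decrements are at least those of $\lambda^x$, so $0\le\varphi(x)\le\lambda^x$. For $x=|S\cap O|$ and $y=|S\setminus O|$, let
\[
f_O(S)\triangleq\min\{1-\eta,\ 1-\varphi(x)\lambda^y\},\qquad f_0(S)\triangleq\min\{1-\eta,\ 1-\lambda^{|S|}\}.
\]
The increments of $1-\varphi(x)\lambda^y$ in $x$ and in $y$ are $(1-\lambda)\lambda^{\min\{x,c\}+y}$ and $(1-\lambda)\varphi(x)\lambda^y$. Both are nonnegative and nonincreasing in each variable. Truncation at a constant preserves monotone submodularity, so $f_O$ is monotone submodular. So is $f_0$. Both vanish on the empty set, and $f_O(O)=1-\eta$.

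The two functions agree if $x\le c$, and both equal $1-\eta$ if $|S|\ge L$. Any $c+1$ fixed edges lie in $O$ with probability at most $(R/n_0)^{c+1}$. Hence a fixed value query distinguishes $f_O$ from $f_0$ with probability at most $(LR/n_0)^{c+1}$. By Lemma~\ref{lem:query}, a fixed rank query distinguishes our matroid from the direct sum of $m$ copies of $\cM_0$ with probability at most $m(kR^2/n_0)^{c+1}$.

Now let the reference run be the run on $f_0$ and $m$ copies of $\cM_0$, and count its output as one more value query. That output has at most $cm$ edges, so its value under $f_0$ is at most $1-\lambda^{cm}$. If no reference query distinguishes the instances, the actual run returns the same set with the same value. For an algorithm with at most $q$ expected queries, it follows that
\[
\frac{1-\eta}{\rho}\le\E f_O(A)\le1-\lambda^{cm}+O\Big(\frac{q+1}{n^{c+1}}\Big).
\]
By \eqref{eq:gap}, $q=\Omega(n^{c+1})$. The value $\rho=\frac Rc+\frac12$ is covered because $(1-e^{-z})^{-1}=\frac12+\frac12\coth\frac z2>\frac12+\frac1z$ for $z>0$.
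\end{proof}

\section{A Matching Algorithm with Quadratically Many Queries}\label{sec:alg}

\subsection{Defining the Algorithm}

Algorithm~\ref{alg:ls} is the unweighted subroutine. We call one iteration of its loop a \emph{trial}. A trial \emph{succeeds} if it changes $A$, in which case $|A|$ increases. The set $A$ is maximal before and after every trial.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Sampled Local Search}$(E,\cM,\varepsilon)$}\label{alg:ls}
Compute a maximal set $A$ greedily in a fixed order. If $A=\emptyset$, return it\;
Let $N\gets\lceil k^2|E|/\varepsilon^2\rceil$, and draw $t$ uniformly from $\{0,\dots,N-1\}$\;
\For{$t$ iterations}{
 Draw $a$ uniformly from $A$\;
 $F_a\gets\{e\in E\setminus A:\ \delta(A+e)=1\text{ and }A-a+e\text{ is feasible}\}$\;
 \If{$F_a\ne\emptyset$}{
  Draw $e$ uniformly from $F_a$\;
  If $A-a+e$ is not maximal, replace $A$ by a maximal superset of $A-a+e$\;
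 }
}
\Return $A$\;
\end{algorithm}

For weights we use the random buckets of Singer and Thiery \cite{ST25}, with the shift distribution of Feldman and Ward \cite{FW26}. Edges of weight zero are discarded. With unit weights there is only one nonempty bucket.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Bucketed Local Search}$(E,\cM,w,\varepsilon)$}\label{alg:main}
Let $\beta\gets0$ if all weights are powers of two. Otherwise draw $\beta$ uniformly from $[0,1)$\;
For $i\ge0$, let $m_i\gets2^{\beta-i}\max_ew_e$ and $E_i\gets\{e:m_{i+1}<w_e\le m_i\}$\;
\For{each $i$ with $E_i\ne\emptyset$, in increasing order}{
 $A_i\gets\textsc{Sampled Local Search}(E_i,\ \cM/v(A_{<i}),\ \varepsilon)$\;
}
\Return $A=\bigcup_iA_i$, where $A_i=\emptyset$ for empty buckets\;
\end{algorithm}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg:main} makes $O(k^2n^2/\varepsilon^2)$ independence queries.
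\end{lemma}

\begin{proof}
Consider Algorithm~\ref{alg:ls} on $n$ edges. We compute $\delta(A+e)$ with at most $k$ queries, by greedily adding the vertices of $e$ to $v(A)$. These values are recomputed only when $A$ changes, which happens at most $n$ times. This costs $O(kn^2)$ queries. Each trial then uses at most $n$ queries to find $F_a$, and at most $n$ to extend $A-a+e$ greedily. The total is $O(k^2n^2/\varepsilon^2)$.

In Algorithm~\ref{alg:main}, the set $v(A_{<i})$ is independent, so a query to $\cM/v(A_{<i})$ is one query to $\cM$. Finally, $\sum_i|E_i|^2\le n^2$.
\end{proof}

\subsection{Building Many Disjoint Swaps}

In this subsection and the next, we consider one instance of Algorithm~\ref{alg:ls} with $n$ edges. Let $A$ be maximal. By (D3),
\begin{equation}\label{eq:maximal}
\delta(e\mid X)\ge1\qquad\text{for all }X\supseteq A\text{ and }e\notin X .
\end{equation}

\begin{definition}
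A set $S\subseteq E\setminus A$ is \emph{thin} if $\delta(A\cup S)=|S|$. A \emph{swap system} of size $g$ consists of distinct edges $a_1,\dots,a_g\in A$ and disjoint two-element sets $P_1,\dots,P_g\subseteq E\setminus A$, such that each $(A-a_j)\cup P_j$ is feasible and $\bigcup_jP_j$ is thin. Let $g(A)$ be the largest size of a swap system.
\end{definition}

By \eqref{eq:maximal}, if the edges of a thin set are added to $A$ in any order, then each raises the deficiency by exactly one. In particular, subsets of thin sets are thin.

\begin{lemma}\label{lem:many}
Every thin set $S$ satisfies $|S|\le\delta(S)+|A|+(k+1)\,g(A)$.
\end{lemma}

\begin{proof}
Take a swap system $(a_j,P_j)_{j\le g}$ whose pairs lie in $S$, and that cannot be extended by another pair from $S$. Let $S'=S\setminus\bigcup_jP_j$.

Consider $a\in A\setminus\{a_1,\dots,a_g\}$, and add the edges of $S'$ to $A-a$ one at a time. Suppose that two of them, $s$ and $s'$, leave the deficiency unchanged. Then $A-a+s+s'$ is feasible by (D3), and the system could be extended. Hence $\delta((A-a)\cup S')\ge|S'|-1$. Since $S'$ is thin, we get $\delta(a\mid(A-a)\cup S')\le1$. For $a\in\{a_1,\dots,a_g\}$ the same marginal is at most $k$ by (D2).

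Now add the edges of $A$ to $S'$ one at a time. By (D3),
\[
|S'|-\delta(S')=\delta(A\mid S')\le\sum_{a\in A}\delta\big(a\mid(A-a)\cup S'\big)\le|A|+(k-1)g .
\]
The lemma follows from $|S|=|S'|+2g$, $\delta(S')\le\delta(S)$ and $g\le g(A)$.
\end{proof}

\subsection{Contribution of a Trial}

We say that $e$ is \emph{stuck at $a$} if $e\in F_a$ and $A-a+e$ is maximal. A trial that draws $a$ and $e$ fails exactly when $e$ is stuck at $a$. The next lemma is the reason for requiring $\delta(A+e)=1$ in the definition of $F_a$.

\begin{lemma}\label{lem:stuck}
Let $(a_j,P_j)_{j\le g}$ be a swap system. Every edge $e$ is stuck at no more than $k-1$ of the edges $a_j$.
\end{lemma}

\begin{proof}
Let $J$ be the set of indices $j$ such that $e$ is stuck at $a_j$. We may assume that $J\ne\emptyset$, so $e\notin A$ and $\delta(A+e)=1$.

Fix $j\in J$. We have $e\notin P_j$, since otherwise the other edge of $P_j$ would extend $A-a_j+e$. Applying \eqref{eq:maximal} to the maximal set $A-a_j+e$ gives $\delta((A-a_j+e)\cup P_j)\ge2$. As $(A-a_j)\cup P_j$ is feasible, (D3) gives
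\[
\delta(e\mid A\cup P_j)\ge\delta\big(e\mid(A-a_j)\cup P_j\big)\ge2 .
\]
Since $\delta(A\cup P_j)=2$, we obtain $\delta((A+e)\cup P_j)\ge4$. Thus $\delta(P_j\mid A+e)\ge3$.

Let $Q=\bigcup_{j\in J}P_j$. This set is thin and does not contain $e$. By (D3) and (D2),
\[
1+3|J|\le\delta\big((A+e)\cup Q\big)\le\delta(A\cup Q)+k=2|J|+k .
\]
Hence $|J|\le k-1$.
\end{proof}

\begin{lemma}\label{lem:trial}
A trial that starts from $A\ne\emptyset$ succeeds with probability at least $\dfrac{2\,g(A)^2}{kn|A|}$.
\end{lemma}

\begin{proof}
Take a swap system of size $g=g(A)$, and let $b_j$ be the number of edges stuck at $a_j$. Both edges of $P_j$ belong to $F_{a_j}$, and neither is stuck at $a_j$. So a trial that draws $a_j$ succeeds with probability at least $2/(2+b_j)$. By Lemma~\ref{lem:stuck},
\[
\sum_{j\le g}(2+b_j)\le2g+(k-1)n\le kn .
\]
By the Cauchy--Schwarz inequality, the success probability is at least
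\[
\frac1{|A|}\sum_{j\le g}\frac2{2+b_j}\ge\frac{2g^2}{kn|A|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stop}
The output $A$ of Algorithm~\ref{alg:ls} is maximal and satisfies $\E\,g(A)\le\varepsilon\,\E|A|$.
\end{lemma}

\begin{proof}
Let $A^{(0)}$ be the initial greedy solution. If it is empty, then $g(A)=0$. Otherwise, imagine performing all $N$ trials, and let $A^{(s)}$ be the solution after $s$ of them. The output is $A^{(t)}$, where $t$ is independent of this sequence.

Every feasible set $B$ satisfies $|B\setminus A^{(0)}|\le\delta(A^{(0)}\cup B)\le k|A^{(0)}\setminus B|$, by \eqref{eq:maximal} and (D2). Hence $|B|\le k|A^{(0)}|$, and at most $k|A^{(0)}|$ trials succeed. By Lemma~\ref{lem:trial},
\[
\E\left[\frac{g(A)^2}{|A|}\right]=\frac1N\sum_{s=0}^{N-1}\E\left[\frac{g(A^{(s)})^2}{|A^{(s)}|}\right]\le\frac{kn}{2N}\cdot k|A^{(0)}|\le\varepsilon^2\,\E|A| .
\]
The Cauchy--Schwarz inequality gives $(\E\,g(A))^2\le\E[g(A)^2/|A|]\cdot\E|A|\le\varepsilon^2(\E|A|)^2$.
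\end{proof}

\subsection{Putting the Pieces Together}

We return to Algorithm~\ref{alg:main}. From now on $\delta$ is the deficiency in $\cM$, so a set $S\subseteq E_i$ has deficiency $\delta(A_{<i}\cup S)$ in the $i$-th subinstance. Let $g_i$ be the value of $g(A_i)$ in that subinstance, with $g_i=0$ for empty buckets. Fix an optimal solution $O$, let $O_i\triangleq O\cap E_i$, and define rounded weights by $\hat w_e\triangleq m_i$ for $e\in E_i$.

\begin{lemma}\label{lem:telescope}
Every run satisfies $2\,\hat w(O)\le(k+1)\big(\hat w(A)+\sum_im_ig_i\big)$.
\end{lemma}

\begin{proof}
Let $\Delta_{-1}\triangleq0$, and for $i\ge0$ let
\[
\Delta_i\triangleq\delta(A_{\le i}\cup O_{\le i})+k|A_{\le i}\cap O| .
\]
Fix any $i\ge0$, and add the edges of $O_i\setminus A_i$ to $A_{\le i}\cup O_{<i}$ one at a time. Each raises the deficiency by at least one, by (D3) and the maximality of $A_i$ in its subinstance. Let $S_i$ be the set of those that raise it by exactly one. Since $\delta$ is monotone and $k\ge2$,
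\begin{equation}\label{eq:one}
\Delta_i-\Delta_{i-1}\ge2|O_i\setminus A_i|-|S_i|+k|O_i\cap A_i|\ge2|O_i|-|S_i| .
\end{equation}
By (D3) and maximality, $\delta(A_{\le i}\cup S_i)=|S_i|$. So $S_i$ is thin in the $i$-th subinstance, and Lemma~\ref{lem:many} gives
\begin{equation}\label{eq:two}
|S_i|\le\delta(A_{<i}\cup S_i)+|A_i|+(k+1)g_i .
\end{equation}
The sets $A_{<i}$ and $O_{<i}\cup S_i$ are both feasible. Using (D3) and then (D2), we get
\begin{align}
\delta(A_{<i}\cup S_i)&\le\delta(A_{<i}\cup O_{<i}\cup S_i)-\delta(A_{<i}\cup O_{<i})\notag\\
&\le k|A_{<i}\setminus O|-\delta(A_{<i}\cup O_{<i})=k|A_{<i}|-\Delta_{i-1}.\label{eq:three}
\end{align}
Combining \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} yields
\[
2|O_i|\le\Delta_i-2\Delta_{i-1}+k|A_{<i}|+|A_i|+(k+1)g_i .
\]
Multiply by $m_i$ and sum over all $i\ge0$, including the empty buckets. All series converge, since the $m_i$ decrease geometrically and the other factors are bounded. The terms involving $\Delta$ cancel because $2m_i=m_{i-1}$. Moreover, $\sum_{i>j}m_i=m_j$ gives $\sum_im_i|A_{<i}|=\hat w(A)$. This proves the lemma.
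\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The output is feasible, and the running time is polynomial in the input length, $k$ and $1/\varepsilon$. Lemma~\ref{lem:count} bounds the number of queries. Apply Lemma~\ref{lem:stop} to each bucket, conditioned on $\beta$ and $A_{<i}$. Lemma~\ref{lem:telescope} then gives
\[
\E\,\hat w(O)\le(1+\varepsilon)\,\frac{k+1}2\,\E\,\hat w(A).
\]
If all weights are powers of two, then $\hat w=w$ and we are done. Otherwise $\log_2(\hat w_e/w_e)$ is uniform on $[0,1)$ for each fixed edge $e$. Hence $\E\,\hat w(O)=w(O)\int_0^12^u\,du=w(O)/\ln2$. Since $\hat w(A)\le2w(A)$ always holds, we obtain $w(O)\le(1+\varepsilon)(k+1)\ln2\cdot\E\,w(A)$.
\end{proof}

\section{Conclusion and Open Questions}

For Matroid $k$-Parity, the achievable ratio depends on the degree of the query bound. With unit weights, the threshold is $k$ for degrees in $[1,2)$ and $\frac{k+1}2$ for degrees in $[2,3)$. The leading constant $\frac12$ of \cite{ST26} can therefore be improved only at a cost of $\Omega(n^3)$ queries.

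Two questions remain. First, is ratio $\frac k3+o(k)$ attainable for unit weights with $O(n^3)$ queries, and is $\frac k4+o(k)$ attainable with $O(n^4)$? Positive answers, together with Theorem~\ref{thm:main} and \cite{HM26}, would determine the leading constant for every degree.

Second, Singer and Thiery ask for a black-box reduction from weights to unit weights. By Theorems~\ref{thm:submod} and~\ref{thm:alg}, no reduction from \emph{monotone submodular} objectives can preserve the ratio up to $1+\varepsilon$, for every $\varepsilon>0$, while also preserving the query exponent. For linear objectives the question stays open. Can ratio $\frac k2+o(k)$ be reached for general weights with $O(n^2)$ queries?

\appendix

\section{Explicitly Described Matroids}\label{sec:seth}

The lower bound does not rely on withholding the description of the matroid. An \emph{explicit instance} consists of $n$ edges, an upper bound $T$ on the rank, and a Boolean circuit that decides independence for any list of at most $T$ vertices.

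The randomized Strong Exponential Time Hypothesis (SETH) states that for every $\gamma>0$ there is a width $d$ such that no bounded-error algorithm solves $d$-SAT on $\nu$ variables in time $O(2^{(1-\gamma)\nu})$. Calabro, Impagliazzo, Kabanets, and Paturi \cite{CIKP08} proved that it implies the same statement for formulas promised to have at most one satisfying assignment.

\begin{theorem}
Assume randomized SETH, and fix $k\ge2$, $c\ge1$, $\rho<\frac{k+c-1}c$ and $\gamma\in(0,1)$. No randomized $\rho$-approximation for explicit unit-weight instances of Matroid $k$-Parity runs in time $n^{c+1-\gamma}s^{O(1)}$, where $s$ is the size of the circuit.
\end{theorem}

\begin{proof}
Let $\Phi$ be a $d$-CNF formula on $\nu$ variables with at most one satisfying assignment. Let $b=\lceil\nu/(c+1)\rceil$, and let $\mathbb F$ be the field with $2^b$ elements. We may assume that $2^b\ge R$. Fix a set $Z\subseteq\mathbb F$ of size $R$, and index the edges by $Z\times\mathbb F$. Thus $n=O(2^{\nu/(c+1)})$.

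After padding with zeros, an assignment is the coefficient list of a polynomial over $\mathbb F$ of degree at most $c$. If $\Phi$ is satisfied by the assignment with polynomial $\pi$, take the matroid $\cM_O$ with $O=\{(z,\pi(z)):z\in Z\}$. If $\Phi$ is unsatisfiable, take $\cM_0$. Both have rank at most $T=kR$.

We can test independence without knowing which case holds. Let $U$ have at most $T$ vertices. For every $c+1$ edges of $E(U)$ with distinct first coordinates, interpolate a polynomial and check whether it encodes a satisfying assignment. If one does, then $O$ is known, and we evaluate \eqref{eq:rank} with $p_O$ over the subsets of $E(U)$. If none does, then either the matroid is $\cM_0$ or $|E(U)\cap O|\le c$. In both cases we may use $p_0$, by \eqref{eq:agree}. This gives a circuit of size polynomial in $\nu$, which can be built from $\Phi$ in polynomial time.

If $\Phi$ is unsatisfiable, the algorithm returns at most $c$ edges. Otherwise it returns more than $c$ edges with probability at least $\frac1\rho-\frac cR>0$. A constant number of runs therefore decides $\Phi$ in time $2^{(1-\gamma/(c+1))\nu}\nu^{O(1)}$. The saving in the exponent does not depend on $d$, which contradicts SETH.
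\end{proof}

\end{document}
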